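# Tolls That Guarantee a Strict Equilibrium in Multi-criteria Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector equilibrium of a transportation network is strict if it survives all small perturbations of the path costs. We ask whether bounded arc tolls, chosen once, can guarantee a strict equilibrium for all demands and all continuous congestion functions. We assume that congestion costs are nonnegative and lie in a fixed proper subspace containing the vector of ones. The guarantee then holds exactly when the tolls differ, modulo this subspace, on any two paths that differ by a single detour. For a fixed number of criteria and networks with $\nu$ nodes and no parallel arcs, the worst-case value of the best guaranteed radius of robustness is $\nu^{-\Theta(1)}$ for planar networks and $\nu^{-\Theta(\log\nu)}$ for acyclic networks. For general networks it lies between $2^{-O(\nu)}$ and $2^{-\Omega(\nu^{1/6})}$. For separable Lipschitz costs we give a finite algorithm that finds an exact strict equilibrium under the tolls we construct.

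**Keywords** Multi-criteria transportation network · Strict equilibrium · Radius of robustness · Tolls · Nonzero circulation

**Mathematics Subject Classification (2020)** 90B10 · 90C29 · 05C22

## 1 Preliminaries

Let $G=[N,A,W]$ be a network with $\nu$ nodes, $n$ arcs, no loops, and a set $W$ of origin-destination (OD) pairs. For $w\in W$, let $P_w\neq\emptyset$ be the set of all simple directed paths joining the pair. We assume that some $P_w$ has at least two elements. Given demands $d_w>0$, the set $K$ of feasible flows consists of the vectors $y\ge 0$ with $\sum_{p\in P_w}y_p=d_w$ for all $w$. A path $p$ is *used* if $y_p>0$. The load of an arc $a$ is $z_a=\sum_{p\ni a}y_p$.

Each arc has a continuous cost $h_a:K\to\mathbb R^\ell_+$, and $c_p=\sum_{a\in p}h_a$. A path $q\in P_w$ *dominates* $p\in P_w$ at $y$ if $c_q(y)\le c_p(y)$ componentwise and $c_q(y)\ne c_p(y)$. A feasible flow is an *equilibrium* if no used path is dominated.

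Following Minh and Phuong [11], an equilibrium $y$ is *strict* if, for some $\epsilon>0$, it remains an equilibrium under every continuous perturbation of the path costs whose values have Euclidean norm at most $\epsilon$. The supremum of these $\epsilon$ is its *radius of robustness* $r(y)$. We put $r(y)=0$ for all other flows.

Equilibria can be obtained by linear or nonlinear scalarization [12, 15] or by the method of [9]. Strict equilibria need not exist. Minh and Phuong show that an equilibrium is strict exactly when no used path has the same cost as another path of its OD pair. They also show that an arbitrarily small change of the path costs makes a given equilibrium strict [11, Lemma 1 and Theorem 2].

That change is made path by path and depends on the equilibrium. A road authority, however, charges arcs, and it does so before it knows the day's traffic. This leads to our question: *which fixed arc tolls guarantee that a strict equilibrium exists whatever the demands and the congestion, and how large a radius can they guarantee?* Demand-independent tolls have been studied as a means to efficiency [4]. We know of no earlier study of them as a means to strictness.

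Let $e$ be the vector of ones. We fix a subspace $S$ with $e\in S\neq\mathbb R^\ell$ and consider costs
$$h_a(y)=g_a(y)+b_a,\qquad g_a:K\to S\cap\mathbb R^\ell_+\ \text{ continuous},\qquad b_a\in[0,1]^\ell. \tag{1}$$
The *tolls* $b_a$ are chosen first. The demands and the *congestion functions* $g_a$ are then arbitrary. The basic case is $\ell=2$, $S=\mathbb Re$: the criteria are time and money, and money consists of fuel, proportional to time, plus a toll.

A change of units brings any proper subspace containing a strictly positive vector to this form. If $S$ contains no such vector, some nonnegative combination of the criteria is unaffected by congestion, and all travelers can simply minimize it. We do not treat that case.

**Example 1** Take two parallel arcs with costs $(\tau_i(z_i),\tau_i(z_i)+m_i)$, $i=1,2$. If $m_1=m_2$ and $\tau_i(z)=z$, the even split is the only equilibrium, and it is not strict. If $m_1\ne m_2$, the two costs never coincide and every equilibrium is strict.

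This suggests giving all paths different tolls, an assumption often made in bicriteria assignment (see the discussion in [1]). But put $L$ such pairs in series. Two of the $2^L$ paths then have tolls within $L/(2^L-1)$ of each other. Theorem 2 shows that separating all paths is unnecessary: a unit toll on one arc of each pair guarantees an equilibrium of radius at least $1/(32(L+1))$.

We use the following notation.

- $x^+$ is the componentwise positive part of $x$, and $e_i$ is the $i$th unit vector.
- $k=\ell-\dim S\ge1$, and $b_p=\sum_{a\in p}b_a$.
- A *lens* is a pair $(\pi,\pi')$ of different directed paths with the same first node, the same last node, and no other common node.
- Paths $p,p'\in P_w$ are *adjacent* if $p=\alpha\pi\beta$ and $p'=\alpha\pi'\beta$ for a lens $(\pi,\pi')$ and possibly empty paths $\alpha,\beta$.

Section 2 proves an existence theorem for strict equilibria and characterizes the tolls that guarantee them. Section 3 estimates the best guaranteed radius, and Section 4 gives an algorithm. Two gaps remain open: the exponents $2$ and $1$ in Theorem 2, and the exponents $1$ and $1/6$ in Theorem 3(iii).

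## 2 Strict Equilibrium under Fixed Tolls

We start with the formula for the radius from [11, Theorem 2]. For the Euclidean norm, the factor $\sqrt\ell$ printed there must be omitted, so we include a proof.

**Lemma 1** *For every $y\in K$,*
$$r(y)=\tfrac12\min\big\{\|(c_q(y)-c_p(y))^+\| : w\in W,\ p,q\in P_w,\ q\ne p,\ y_p>0\big\}.$$

*Proof* Let $\mu$ be the minimum. The distance from a vector $x$ to $-\mathbb R^\ell_+$ is $\|x^+\|$. Hence perturbations of norm less than $\mu/2$ cannot make a used path dominated.

Conversely, let $p,q$ attain the minimum and put $v=(c_q(y)-c_p(y))^++\delta e$ with $\delta>0$. After adding $v/2$ to $c_p$ and subtracting it from $c_q$, the path $q$ dominates $p$. The norm of this perturbation tends to $\mu/2$ as $\delta\to0$. □

**Lemma 2** *For distinct $p,q\in P_w$ there are $p',q'\in P_w$ such that $p'$ is adjacent to $p$ and $c_{p'}+c_{q'}\le c_p+c_q$ on $K$.*

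*Proof* Let $\alpha$ be the longest common initial segment of $p$ and $q$, and let $x$ be its last node. Let $x'$ be the first node of $q$ after $x$ that lies on $p$. Since $q$ is simple, $x'$ comes after $x$ on $p$. Write $p=\alpha\pi\beta$ and $q=\alpha\pi'\beta'$, where $\pi$ and $\pi'$ run from $x$ to $x'$.

The interior of $\pi'$ avoids $p$, so $p'=\alpha\pi'\beta$ is a simple path adjacent to $p$. The walk $\alpha\pi\beta'$ contains a path $q'\in P_w$. This walk and $p'$ together use the same arcs as $p$ and $q$, with multiplicity. Since arc costs are nonnegative, the inequality follows. □

The next theorem does not need the form (1). Its idea is to scalarize by a concave function. A used path then minimizes a linear function of the cost with a quadratic margin, and Lemma 2 passes this margin from adjacent paths to all paths.

**Theorem 1** *Let the arc costs $h_a:K\to\mathbb R^\ell_+$ be continuous, and let $\Pi$ be an orthogonal projection of $\mathbb R^\ell$. Suppose that $M,\gamma>0$ satisfy*
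$$\|\Pi c_p(y)\|\le M,\qquad \|\Pi(c_p(y)-c_{p'}(y))\|\ge\gamma$$
*for all $y\in K$, all paths $p$, and all $p'$ adjacent to $p$. Put*
$$f_p(y)=\langle e,c_p(y)\rangle-\frac{\|\Pi c_p(y)\|^2}{2M}.$$
*If $y\in K$ and $\eta\ge0$ satisfy*
$$f_p(y)\le f_q(y)+\eta\quad\text{for all } w\in W \text{ and } p,q\in P_w \text{ with } y_p>0, \tag{2}$$
*then*
$$r(y)\ge\frac1{4\sqrt\ell}\Big(\frac{\gamma^2}{2M}-2\eta\Big).$$
*In particular, there is a strict equilibrium with $r(y)\ge\gamma^2/(8M\sqrt\ell)$.*

*Proof* All costs are evaluated at $y$. Fix a used path $p\in P_w$ and put $\lambda=e-\Pi c_p/M$. Then $\lambda\ge0$ and $\|\lambda\|\le2\sqrt\ell$. Expanding the square gives, for every $q\in P_w$,
$$\langle\lambda,c_q-c_p\rangle=f_q-f_p+\frac{\|\Pi(c_q-c_p)\|^2}{2M}\ge\frac{\|\Pi(c_q-c_p)\|^2}{2M}-\eta. \tag{3}$$
Let $q\ne p$ and take $p',q'$ from Lemma 2. Using $\lambda\ge0$ and applying (3) to $p'$ and $q'$, we obtain
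$$2\sqrt\ell\,\|(c_q-c_p)^+\|\ge\langle\lambda,c_q-c_p\rangle\ge\langle\lambda,c_{p'}-c_p\rangle+\langle\lambda,c_{q'}-c_p\rangle\ge\frac{\gamma^2}{2M}-2\eta .$$
Lemma 1 gives the estimate.

Finally, by Brouwer's theorem the map $y\mapsto\operatorname{proj}_K(y-f(y))$ has a fixed point. Such a point is a Wardrop equilibrium for the scalar costs $f_p$, so it satisfies (2) with $\eta=0$. □

Taking for $\Pi$ the identity and using the compactness of $K$, we obtain a general existence criterion.

**Corollary 1** *Suppose the arc costs are continuous and nonnegative, and no two adjacent paths have equal cost at any feasible flow. Then a strict equilibrium exists.*

We return to (1). From now on $\Pi$ is the orthogonal projection onto $S^\perp$, so that $\Pi c_p(y)=\Pi b_p$.

**Definition 1** The *gap* of the tolls $b$ is
$$\gamma(b)=\min\{\|\Pi(b_p-b_{p'})\|: p,p'\text{ adjacent}\}.$$
Their *guaranteed radius* is $R(b)=\inf\sup_{y\in K}r(y)$, where the infimum is over all positive demands and all congestion functions in (1).

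Only the tolls are fixed here. The equilibrium may depend on the demands and the congestion, and other equilibria may fail to be strict.

**Theorem 2** *In the model (1), a strict equilibrium exists for all demands and all congestion functions if and only if $\gamma(b)>0$. Moreover,*
$$\frac{\gamma(b)^2}{8\ell\nu}\le R(b)\le\frac{\gamma(b)}2 .$$
*The necessity and the upper bound hold even if each $g_a$ must be a nondecreasing affine function of $z_a$.*

*Proof* If $\gamma(b)>0$, Theorem 1 with $M=\nu\sqrt\ell$ gives existence and the lower bound. For the rest, we construct one instance in which $r(y)\le\gamma(b)/2$ for every $y$.

Let $p=\alpha\pi\beta$ and $p'=\alpha\pi'\beta$ in $P_w$ attain the gap. Write $b_p-b_{p'}=u+s$ with $u\in S^\perp$ and $s\in S$. Let $d_w=1$, and let the other demands have sum less than $1$. Choose arcs $a\in\pi$ and $a'\in\pi'$, and $t\ge0$ with $te\ge s$. Put
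$$g_a=(t+z_a)e-s,\qquad g_{a'}=(t+z_{a'})e .$$
On the other arcs of $p$ and $p'$ let the congestion be zero. On all remaining arcs let it be $Te$, where $T$ exceeds every component of $c_p$ on $K$. Then
$$c_p-c_{p'}=u+(z_a-z_{a'})e .$$

Every path of $P_w$ other than $p,p'$ contains one of the remaining arcs and is dominated by $p$. So an equilibrium $y$ has $y_p+y_{p'}=1$.

Suppose $z_a\ge z_{a'}$. Then $p$ is used, since otherwise $z_{a'}\ge1>z_a$. Also $c_{p'}-c_p\le-u$, so Lemma 1 gives $r(y)\le\|u\|/2=\gamma(b)/2$. The case $z_a\le z_{a'}$ is symmetric. □

## 3 The Best Guaranteed Radius

In this section networks have no parallel arcs, although two-way streets are allowed. Put $\rho(G)=\sup_bR(b)$. Let $\rho_{\rm pl}(\nu)$, $\rho_{\rm ac}(\nu)$ and $\rho_{\rm all}(\nu)$ be the least values of $\rho(G)$ over, respectively, planar, acyclic and all networks with at most $\nu$ nodes. We shall prove the following.

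**Theorem 3** *Fix $\ell$ and $S$. As $\nu\to\infty$,*

(i) $\rho_{\rm pl}(\nu)=\nu^{-\Theta(1)}$;

(ii) $\rho_{\rm ac}(\nu)=\nu^{-\Theta(\log\nu)}$;

(iii) $2^{-O(\nu)}\le\rho_{\rm all}(\nu)\le2^{-\Omega(\nu^{1/6})}$.

*The lower bounds are achieved by tolls on a single criterion. The upper bounds hold already for networks with one OD pair.*

Call $\omega:A\to\{0,\dots,B\}$ *separating* if its sums along the two sides of every lens are different. This weakens the nonzero circulation condition of derandomization [3, 5], which concerns all cycles of the underlying graph. Part (i) of the next lemma is the known planar construction [3, 13], shifted to be positive. The dyadic heights in part (ii) go back to Valiant [14].

**Lemma 3** *There is a separating labeling with*

(i) *$B=2n+1$ if $G$ is planar;*

(ii) *$B=n(n\nu)^{\lfloor\log_2\nu\rfloor}$ if $G$ is acyclic;*

(iii) *$B=2^\nu$ in every case.*

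*Proof* (i) We may assume that $G$ is connected. Draw it in the plane and take a spanning tree of the dual graph, rooted at the outer face. If an arc $a$ is crossed by the tree edge from a face $F$ to its parent, let $|\omega^0(a)|$ be the number of faces in the subtree of $F$. Take the sign to be positive when $F$ lies to the left of $a$, and negative otherwise. Put $\omega^0=0$ on the other arcs.

The signed counterclockwise sum of $\omega^0$ around each bounded face is $1$. Hence the signed sum around a simple cycle is the number of enclosed faces, and
$$1\le|\omega^0(\pi)-\omega^0(\pi')|\le n$$
for every lens. Put $\omega=\omega^0+n+1$. This changes each such difference by a multiple of $n+1$, so none becomes zero.

(ii) Number the nodes $1,\dots,\nu$ in topological order, and the arcs $a_1,\dots,a_n$. An arc from $x$ to $x'$ *covers* the integers $x,\dots,x'-1$. Its height $\operatorname{ht}(a)$ is the largest $j$ such that $2^j$ divides one of them. With $Q=n\nu$, put $\omega(a_i)=i\,Q^{\operatorname{ht}(a_i)}$.

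The two sides of a lens cover the same interval, and each covers every integer in it once. Exactly one integer of this interval is divisible by the highest occurring power $2^j$, since a multiple of $2^{j+1}$ lies between any two odd multiples of $2^j$. So each side has exactly one arc of height $j$, and its other arcs are lower.

The two arcs of height $j$ are distinct, so their labels differ by at least $Q^j$. The other labels on each side have sum less than $\nu nQ^{j-1}=Q^j$. The two totals are therefore different.

(iii) Number the nodes $1,\dots,\nu$ and label each arc entering node $x$ by $2^x$. The sides of a lens have disjoint sets of interior nodes, not both empty. □

The upper bounds require lenses whose two sides have almost equal tolls. Call two words of equal length *adjacent* if the positions where they differ form a nonempty interval.

**Lemma 4** *Let the alphabet have $2^j$ letters. A set of words of length $2^j-1$ with no adjacent pair contains at most a fraction $2^{-j(j-1)/2}$ of all such words.*

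*Proof* Let $\phi_i$ be the largest density of a set without adjacent pairs among words of length $2^i-1$ over this alphabet. Thus $\phi_0=1$.

Let $F$ be a nonempty set of this kind with $i\ge1$, and fix $x\in F$. Every word of $F$ agrees with $x$ in some position. For each position $t$, there is an interval $I$ of $2^{i-1}-1$ positions that avoids $t$. Once all letters outside $I$ are fixed, the words of $F$ that remain have density at most $\phi_{i-1}$. So the words of $F$ that agree with $x$ at $t$ have density at most $2^{-j}\phi_{i-1}$.

Summing over $t$ gives $\phi_i\le2^{i-j}\phi_{i-1}$, and hence $\phi_j\le2^{-j(j-1)/2}$. □

For unrestricted cycles in complete bipartite graphs, quasi-polynomial and exponential lower bounds on the size of the label group were proved in [6] and [7]. Those cycles may change direction many times, so they do not give lenses. Indeed, Lemma 3(ii) shows that no exponential bound holds for lenses in acyclic networks.

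For complete digraphs we use chains of triangles, a device from the study of zero-sum directed cycles [8, 10], together with the rounding argument of Beck and Fiala [2].

Let $\mu$ label the arcs of a complete digraph by elements of an abelian group. A *triangle* is an ordered triple of distinct nodes, and its *value* is
$$\theta(x,x',x'')=\mu(x,x')+\mu(x',x'')-\mu(x,x'').$$
A sequence of group elements is *dissociated* if it satisfies no nontrivial relation with coefficients in $\{0,\pm1\}$. Equivalently, all its subsums are distinct.

**Lemma 5** *Let $J\ge1$ be an integer. Suppose that the complete digraph has at least $147J^6$ nodes and that no sequence of $J$ triangle values is dissociated. Then some lens has equal label sums on its two sides.*

*Proof* Write $\Theta(V)$ for the set of values of triangles inside a node set $V$. A *switch of value $\delta$* consists of a default path and an alternative path with the same ends, such that the label sum of the alternative minus that of the default is $\delta$.

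*Step 1: a supply of switches.* Let $V_0$ be the set of all nodes. Given $V_i$, repeat the following $48J^4$ times: among the nodes still present, choose an inclusion-maximal family of node-disjoint triangles whose values form a dissociated sequence, and delete its nodes. Let $V_{i+1}$ be what remains. Each family has fewer than $3J$ nodes, so $|V_J|\ge3$.

Let $\delta\in\Theta(V_{i+1})$ be nonzero, and consider any family deleted from $V_i$. By maximality,
$$\delta=\sum_\Delta\epsilon_\Delta\theta(\Delta),\qquad\epsilon_\Delta\in\{0,\pm1\},$$
where $\Delta$ runs over the family. Traverse its triangles in a fixed order, passing through each either as $x,x''$ or as $x,x',x''$. Let the default path include $x'$ exactly when $\epsilon_\Delta=-1$, and the alternative exactly when $\epsilon_\Delta=1$. This is a switch of value $\delta$. Exchanging the two paths gives one of value $-\delta$.

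*Step 2: a stable level.* Choose a maximal dissociated subset $D_J$ of $\Theta(V_J)$. Extend it successively to maximal dissociated subsets $D_i$ of $\Theta(V_i)$, for $i=J-1,\dots,0$. These $J+1$ nested sets have fewer than $J$ elements each, so $D_i=D_{i+1}=:D$ for some $i<J$.

Then $D\subseteq\Theta(V_{i+1})$, and every element of $\Theta(V_i)$ is a combination of $D$ with coefficients in $\{0,\pm1\}$. If $D$ is empty, any triangle in $V_i$ has value zero and gives the required lens. Assume $D\ne\emptyset$.

Fix distinct $s,t\in V_J$. For every arc $(x,x')$ inside $V_i\setminus\{t\}$, choose $v(x,x')\in\{0,\pm1\}^D$ with $\theta(x,x',t)=\sum_{\delta\in D}v_\delta(x,x')\,\delta$. By telescoping, every path $\pi$ from $s$ to $t$ inside $V_i$ satisfies
$$\mu(\pi)=\mu(s,t)+\sum_{(x,x')\in\pi,\ x'\ne t}\ \sum_{\delta\in D}v_\delta(x,x')\,\delta. \tag{4}$$

*Step 3: an almost balanced lens.* Put $H=12J^3$. We form node-disjoint paths $C_1,\dots,C_H$, called blocks. Each block concatenates the default paths of two switches of value $\delta$ and two of value $-\delta$, for every $\delta\in D$. Every switch is taken from a different family deleted from $V_i$. This is possible because $4|D|H\le48J^4$. A block has fewer than $12J^2$ arcs, so the sum $v(C_j)$ of $v$ over its arcs has entries of absolute value at most $12J^2$.

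The nonempty polytope
$$\Big\{\xi\in[-1,1]^H:\ \sum_j\xi_jv(C_j)=0\Big\}$$
has a vertex, and at most $|D|$ coordinates of a vertex differ from $\pm1$. Rounding these coordinates to nearest signs gives $\sigma\in\{\pm1\}^H$ with
$$\Big\|\sum_j\sigma_jv(C_j)\Big\|_\infty\le12J^2|D|\le H .$$

Let $\pi^+$ run from $s$ through the blocks with $\sigma_j=1$ to $t$. Define $\pi^-$ in the same way from the other blocks. These two paths form a lens. Apart from arcs inside blocks and arcs ending at $t$, they contain exactly $H$ arcs, one entering each block. By (4),
$$\mu(\pi^+)-\mu(\pi^-)=\sum_{\delta\in D}n_\delta\,\delta,\qquad n_\delta\in\mathbb Z,\quad|n_\delta|\le2H .$$

*Step 4: correction.* Whichever side a block lies on, it contains two switches whose alternatives change this difference by $\delta$, and two whose alternatives change it by $-\delta$. There are thus $2H$ switches available for each $\delta$ and each sign, enough to cancel every $n_\delta$. The families are node-disjoint and avoid $s$ and $t$, so the result is still a lens. □

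*Proof of Theorem 3* Since $\sum_i\|\Pi e_i\|^2=k\ge1$, some criterion $i$ has $\|\Pi e_i\|\ge\ell^{-1/2}$. For a separating labeling $\omega$, put
$$b_a=\frac{\omega(a)}{B}\,e_i. \tag{5}$$
Then $\gamma(b)\ge1/(B\sqrt\ell)$, and Theorem 2 gives $R(b)\ge1/(8\ell^2\nu B^2)$. Since $n\le\nu^2$, Lemma 3 yields all three lower bounds.

For the upper bounds, Theorem 2 shows that it suffices to bound $\gamma(b)$ for arbitrary $b$. We use orthonormal coordinates in $S^\perp\cong\mathbb R^k$. Note that $\|\Pi b_a\|\le\sqrt\ell$.

(i) Join the origin to the destination by $\nu-2$ internally disjoint paths of two arcs each. They are pairwise adjacent, and the vectors $\Pi b_p$ lie in a ball of radius $2\sqrt\ell$. Two of them are within $O(\nu^{-1/k})$ of each other.

(ii) Let $j=\lfloor\frac12\log_2\nu\rfloor\ge2$. Between the origin and the destination place $2^j-1$ layers of $2^j$ nodes, with all forward arcs between consecutive layers. This network has at most $\nu$ nodes. Its paths correspond to words of length $2^j-1$, and adjacent words give adjacent paths.

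The vectors $\Pi b_p$ lie in a cube of side $2^{j+1}\sqrt\ell$. Let $m$ be the largest integer with $m^k<2^{j(j-1)/2}$, so that $2m\ge2^{j(j-1)/(2k)}$. Divide the cube into $m^k$ equal subcubes. By Lemma 4, the most populated subcube contains the vectors of two adjacent paths. Hence
$$\gamma(b)\le4\ell\,2^{\,j-j(j-1)/(2k)}. \tag{6}$$

(iii) Take the complete digraph on $\nu$ nodes with one OD pair, and let $J=\lfloor(\nu/150)^{1/6}\rfloor\ge2$. Put $\varepsilon=7J\sqrt\ell\,2^{-J/k}$. Obtain $\mu(a)\in\mathbb Z^k$ by rounding the coordinates of $\Pi b_a/\varepsilon$ toward zero. Its entries are at most $m=\lfloor2^{J/k}/(7J)\rfloor$ in absolute value.

The subsums of $J$ triangle values take at most $(6Jm+1)^k<2^J$ values, so no such sequence is dissociated. Apply Lemma 5 to the $\nu-2$ nodes other than the origin and the destination. Adding an arc from the origin and an arc to the destination extends the resulting lens to two adjacent paths. The lens has at most $\nu$ arcs, and only their rounding errors remain. Therefore
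$$\gamma(b)\le\sqrt k\,\nu\varepsilon\le7\ell\nu J\,2^{-J/k}. \qquad\square$$

The loss on acyclic networks disappears if enough criteria are available.

**Corollary 2** *Let $\ell\le\nu$ and $S$ vary with $\nu$. Then $\rho_{\rm ac}(\nu)\ge\nu^{-O(1)}$ if and only if $k=\Omega(\log\nu)$.*

*Proof* Necessity follows from (6). For sufficiency, let $u_0,\dots,u_{k-1}$ be an orthonormal basis of $S^\perp$. With the notation of Lemma 3(ii), put
$$\omega(a_i)=i\,Q^{\lfloor\operatorname{ht}(a_i)/k\rfloor}\,u_{\operatorname{ht}(a_i)\bmod k},\qquad B=nQ^{\lfloor(\log_2\nu)/k\rfloor},\qquad b_a=\tfrac12\big(e+\omega(a)/B\big).$$
If $j$ is the greatest height in a lens, the argument of Lemma 3(ii) applies to the integer coordinate along $u_{j\bmod k}$. Thus $\gamma(b)\ge1/(2B)$, and Theorem 2 completes the proof. □

## 4 Computing Strict Equilibria

Theorem 1 turns an approximate scalar equilibrium into an exact strict vector equilibrium. This gives a finite algorithm that does not enumerate the paths.

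### 4.1 Description of the Algorithm

Let the tolls be given by (5) for a separating labeling. Assume that $g_a$ depends only on $z_a$. Put $d=\sum_wd_w$, and assume that each $t_a=\langle e,h_a\rangle$ is $L$-Lipschitz ($L>0$) and at most $T$ on $[0,d]$. Monotonicity is not required. Define $f_p$ as in Theorem 1 with $M=\nu$.

**Step 0** (Initialization) Set $\eta=1/(8\ell\nu B^2)$ and $\delta_w=d_w/\lceil2L\nu d_w/\eta\rceil$. For $j=0,\dots,\nu B$, set $\zeta_j=(j/B)\Pi e_i$ and $\lambda_j=e-\zeta_j/\nu$. Put each demand on an arbitrary path.

**Step 1** For every $w$ and $j$, find a shortest path of $P_w$ for the nonnegative arc lengths $\langle\lambda_j,h_a\rangle$. Among the paths found for $w$, let $q_w$ minimize $f$.

**Step 2** If some used path $p\in P_w$ has $f_p>f_{q_w}+\eta$, move $\delta_w$ units of flow from $p$ to $q_w$ and return to Step 1. Otherwise stop.

**Proposition 1** *Under these assumptions, the algorithm stops after at most $\nu d(2T+1)/(\eta\min_w\delta_w)$ moves. Its output is a strict equilibrium with $r(y)\ge\eta/(2\sqrt\ell)$.*

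*Proof* For every path $q$,
$$\langle\lambda_j,c_q\rangle+\frac{\|\zeta_j\|^2}{2\nu}=f_q+\frac{\|\zeta_j-\Pi b_q\|^2}{2\nu},$$
and $\Pi b_q$ is one of the $\zeta_j$. So $q_w$ minimizes $f$ over all of $P_w$. At termination (2) holds, and Theorem 1 with $\gamma=1/(B\sqrt\ell)$ gives the radius.

Flows on $P_w$ remain multiples of $\delta_w$, so every move is feasible. The function
$$\Phi(y)=\sum_a\int_0^{z_a}t_a(s)\,ds-\frac1{2\nu}\sum_py_p\|\Pi b_p\|^2$$
has partial derivatives $f_p$ and takes values in $[-\nu d/2,\ \nu dT]$. A move changes at most $2\nu$ arc loads. It therefore decreases $\Phi$ by at least $\delta_w\eta-L\nu\delta_w^2\ge\delta_w\eta/2$. □

On planar networks one may take $B=2n+1$. The number of shortest path computations is then polynomial in $\nu,n,\ell,L,T,d$ and $1/\min_wd_w$.

### 4.2 A Numerical Example

**Example 2** Let $\ell=2$ and $S=\mathbb Re$. Take two pairs of parallel arcs, $a_1,a_1'$ and $a_2,a_2'$, in series, with demand $25$. The congestion is $(z/12)e$ on $a_2'$ and $(z/24)e$ on the other arcs. The arcs $a_1$ and $a_2$ carry the toll $(0,1)$. With $M=3$, the following flow satisfies (2) with $\eta=0$.

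| Path | Flow | $24c_p$ | $24f_p$ |
|---|---|---|---|
| $p_1=a_1a_2$ | 8 | $(21,69)$ | 82 |
| $p_2=a_1'a_2$ | 5 | $(30,54)$ | 82 |
| $p_3=a_1a_2'$ | 0 | $(32,56)$ | 86 |
| $p_4=a_1'a_2'$ | 12 | $(41,41)$ | 82 |

By Lemma 1 its radius is $\sqrt2/24$. Theorem 2 guarantees $1/96$.

No weighted sum of the criteria produces a strict equilibrium here. For weights $(1-s,s)$ with $0\le s\le1$, the Wardrop loads are $z_{a_1}=(25-24s)/2$ and $z_{a_2}=(50-24s)/3$. At these loads $c_{p_2}=c_{p_3}$. Moreover $y_{p_2}-y_{p_3}=(25+24s)/6>0$, so $p_2$ is used and the radius is zero.
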